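\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\intercal}}
\newcommand{\tA}{\tilde A}
\newcommand{\bA}{\overline A}
\newcommand{\bM}{\overline M}
\newcommand{\MP}{\mathbb P}
\newcommand{\ME}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{\bf A Short Proof of the Error Bound for Privacy-Preserving Distributed Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Guo, Li, Chang and Ma, which bounds the eigenspace error of their algorithm \texttt{ppDSC} for privatized multi-layer networks held on several machines. The existing proof relies on concentration inequalities for matrix-valued quadratic forms and on a perturbation theorem for Procrustes averaging. We use neither. Off the diagonal, a sum of squared adjacency matrices is eight times the average, over all vertex cuts, of a Gram matrix with independent columns. One application of the matrix Bernstein inequality therefore controls all of the noise. Two exact identities for spectral projectors then control the aggregation step. The argument recovers the full theorem and the misclassification rate, and it applies to every pair of edge-flipping probabilities allowed by the privacy budget.
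\end{abstract}

\section{Introduction}
\label{sec:intro}

The layers of a multi-layer network often belong to different owners, who can neither pool their edges nor reveal them. \citet{guo2023} designed a community detection algorithm, \texttt{ppDSC}, for this situation. Each machine privatizes its layers by randomized response (RR), squares and debiases them, and sends $K$ eigenvectors to a server. The server aligns these by Procrustes rotations, averages them, and clusters the rows. The main result of that paper, its Theorem 4, bounds the eigenspace error under the multi-layer stochastic block model (SBM) by three terms: a squared local error, a heterogeneity term, and a centralized error.

A proof must overcome two problems. The first is that the columns of a symmetric random matrix are dependent, so its square is not a sum of independent outer products. \citet{guo2023} split the error into four parts and bound the linear and quadratic parts by two theorems of \citet{lei2023}. The quadratic one rests on the decoupling theorem for $U$-statistics of \citet{delapena1995}.

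The second problem is that all the local eigenspaces are aligned to a random reference, and yet their errors must average out to first order. For this, \citet{guo2023} invoke Theorem 1 of \citet{charisopoulos2021}. Its proof expands each eigenspace through the root of a quadratic matrix equation, analyzes a fictitious algorithm that aligns to the true eigenspace, and returns to the actual algorithm by a path-independence result of \citet{stewart2012}.

We resolve both problems directly. First, an off-diagonal entry of a squared adjacency matrix is a sum over paths $i$--$k$--$j$ with three distinct vertices. Exactly one eighth of all vertex subsets contain $i$ and $j$ but not $k$. For a fixed subset, the edges that leave it form a rectangular matrix with independent entries. The problem thus becomes ordinary covariance estimation, and the linear and quadratic noise need not be separated.

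Second, up to a quadratic error, aligning a local basis to the reference is the same as projecting the reference onto the local eigenspace. The local projector commutes with the local matrix, and this one equation gives its first-order expansion. No fictitious alignment is needed.

Finally, the proof is self-contained apart from the matrix Bernstein inequality and textbook linear algebra. It also gives a little more than the original statement: the exponent in the failure probability is arbitrary, the flipping probabilities may differ, and the general form of the bound needs none of the three conditions that relate the sparsity to the other parameters.

\subsection{Related work}

Clustering multi-layer SBMs through squared adjacency matrices with a corrected diagonal is due to \citet{lei2023}. \citet{xie2024} refined the correction, again using $U$-statistic decoupling in the analysis. \citet{paul2020} applied the matrix Hoeffding inequality to whole squared layers. Working with whole layers calls for a bound on the spectral norm of one layer, and the sharp bounds are substantial theorems \citep{lei2015,bandeira2016}. Our argument needs only the lengths of columns. For other analyses of community detection under RR, see \citet{hehir2022} and \citet{zhen2024}.

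The probabilistic devices we use are classical. Averaging over random subsets is the usual proof of decoupling \citep{bourgain1987,rudelson2013}. Our treatment of a fixed cut is the standard bound for sums of independent outer products \citep{rudelson1999,oliveira2010,tropp2012}. The closest network result is that of \citet{ndaoud2022}, who apply a matrix Bernstein inequality column by column in bipartite graphs, where the columns are independent from the start. What we add is to select vertices rather than edges, with one cut for all layers, which reduces the undirected problem to the bipartite one. We have not found this reduction in the literature on multi-layer networks.

For distributed PCA, \citet{garber2017} analyzed alignment when $K=1$, and \citet{fan2019} analyzed the average of the local projectors by a first-order expansion. The inequality in our Theorem \ref{thm:decomp} is the rank-$K$ case of the theorem of \citet{charisopoulos2021}, and only its proof is offered as new. That proof connects their estimator to the projectors of \citet{fan2019}, and expands the projectors by a commutator calculation in the style of \citet{davis1970}. The $k$-means argument is that of \citet{lei2015}.

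\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The matrix $\off(B)$ is $B$ with its diagonal set to zero, so $\|\off(B)\|\le2\|B\|$. For $n\times K$ matrices with orthonormal columns, $\dist(U,U')=\|UU^\T-U'U'^\T\|\le1$. We assume $n\ge2$ and put $\ell_t=\log(t+n)$, which exceeds $1$ for $t\ge1$. As in \citet{guo2023}, $K$ is fixed and known. The constant in $\lesssim$ may depend on $K$, on the exponent $\nu$ below, and on the constants in the hypotheses.

\subsection{Organization}

Sections \ref{sec:problem} and \ref{sec:alg} recall the model and the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Problem formulation}
\label{sec:problem}

\subsection{The multi-layer model}

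There are $n$ nodes in $K$ communities of sizes $n_1,\dots,n_K$, with membership matrix $\Theta\in\{0,1\}^{n\times K}$. Put $\Delta=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$, so that $\Theta^\T\Theta=\Delta^2$. Layer $l\in[L]$ has a symmetric connectivity matrix $B_l$, and $P_l=\Theta B_l\Theta^\T$. Its adjacency matrix $A_l$ is symmetric with zero diagonal, and the entries $A_{l,ij}\sim\mathrm{Bernoulli}(P_{l,ij})$ are independent over $l$ and $i<j$. Machine $i\in[m]$ holds the layers in $S_i$, where $S_1,\dots,S_m$ partition $[L]$ into sets of size $s=L/m$.

\subsection{Randomized response}

Fix $q,q'\in(1/2,1]$. Independently for each layer and each pair of nodes, RR keeps a $1$ with probability $q$, keeps a $0$ with probability $q'$, and otherwise flips the entry. The result $\tA_l$ is symmetric with zero diagonal. This mechanism is $\epsilon$-edge differentially private \citep{karwa2017} when
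\begin{equation}
\label{eq:dp}
e^\epsilon\ge\max\Big\{\frac{q'}{1-q},\frac{1-q}{q'},\frac{1-q'}{q},\frac{q}{1-q'}\Big\}.
\end{equation}
We assume \eqref{eq:dp} throughout. It includes the symmetric choice $q=q'=e^\epsilon/(1+e^\epsilon)$. Define
\[
d=q+q'-1,\qquad \sigma^2=\frac{q\rho+1-q'}{d^2},\qquad \beta=\frac{1-q'}{d},
\]
where $\rho$ is the sparsity in Assumption \ref{as:sparse}. In the notation of \citet{guo2023}, $\sigma^2=C_{q,q'}\rho+\xi_{q,q'}$ and $\beta=(q+q'-1)\xi_{q,q'}$.

\section{The \texttt{ppDSC} algorithm}
\label{sec:alg}

\subsection{Bias-adjustment}

Let $G_l$ be the diagonal matrix of the degrees of $\tA_l$. The two debiasing steps produce
\[
\bA_l=\frac{\tA_l-(1-q')(\mathbf 1\mathbf 1^\T-I)}{d},\qquad
\bM_l=\frac1n\Big(\bA_l^2-\frac{(q')^2}{d^2}G_l\Big).
\]
The matrix $\bM_l$ estimates $Q_l=P_l^2/n$. For nonempty $S\subseteq[L]$, let $\bM_S$ and $Q_S$ be the averages of $\bM_l$ and $Q_l$ over $l\in S$. Write $\bM=\bM_{[L]}$ and $Q=Q_{[L]}$.

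\subsection{Distributed spectral clustering}

Given any reference index $o\in[m]$, the algorithm proceeds as follows.
\begin{enumerate}
\item Machine $i$ computes the $n\times K$ matrix $\hat V_i$ of leading orthonormal eigenvectors of $\bM_{S_i}$. The eigenvalues may be ordered by value or by absolute value.
\item The server forms $\tilde V_i=\hat V_iZ_i$, where $Z_i$ minimizes $\|\hat V_iZ-\hat V_o\|_F$ over orthogonal $Z$.
\item It computes $\bar V=m^{-1}\sum_i\tilde V_i$ and a QR decomposition $\bar V=\tilde V\tilde R$.
\item It minimizes the $k$-means objective for the rows of $\tilde V$ with $K$ clusters.
\end{enumerate}

\section{Theoretical analysis}
\label{sec:theory}

We work under the assumptions of \citet{guo2023}, with positive constants $c$ and $C$.

\begin{assumption}[Balanced communities]
\label{as:bal}
$cn/K\le n_k\le Cn/K$ for all $k\in[K]$.
\end{assumption}

\begin{assumption}[Sparsity]
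\label{as:sparse}
$B_l=\rho B_{l,0}$, where $0<\rho\le1$ and the entries of $B_{l,0}$ lie in $[0,1]$.
\end{assumption}

\begin{assumption}[Full rank]
\label{as:rank}
$\sum_{l=1}^LB_{l,0}^2\succeq cLI$.
\end{assumption}

\begin{definition}[Heterogeneity]
$\mathcal H=\max_{i\in[m]}\big\|s^{-1}\sum_{l\in S_i}B_l\Delta^2B_l-L^{-1}\sum_{l=1}^LB_l\Delta^2B_l\big\|$.
\end{definition}

Let $V$ be an orthonormal basis of the range of $Q$, and let $\lambda$ be the smallest nonzero eigenvalue of $Q$. The first result is deterministic. It contains Theorem 2 of \citet{guo2023}.

\begin{theorem}[Error decomposition]
\label{thm:decomp}
If $Q$ has rank $K$, then
\[
\dist(\tilde V,V)\le\frac{128}{\lambda^2}\Big(\max_{i\in[m]}\|\bM_{S_i}-Q_{S_i}\|^2+\mathcal H^2\Big)+\frac2\lambda\|\bM-Q\|.
\]
\end{theorem}

The next result bounds both the local and the global matrix errors. The case $S=[L]$ contains Theorem 3 of \citet{guo2023}.

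\begin{theorem}[Matrix error]
\label{thm:matrix}
Let Assumption \ref{as:sparse} hold, and suppose that
\begin{equation}
\label{eq:budget}
\epsilon\le\alpha_1\log n,\qquad \log(L+n)\le n^{\alpha_2},
\end{equation}
where $0<\alpha_1<1$ and $0<\alpha_2\le1-\alpha_1$. Fix $\nu>0$ and $S\subseteq[L]$ with $|S|=t\ge1$. With probability at least $1-(t+n)^{-\nu}$,
\[
\|\bM_S-Q_S\|\lesssim\delta_t:=\sigma\sqrt{\frac{(n\rho^2+\sigma^2)\ell_t}{t}}+\frac{\sigma^2\ell_t}{t}+(\rho+\beta)^2.
\]
\end{theorem}

Together they give the main theorem.

\begin{theorem}[Main theorem]
\label{thm:main}
Let Assumptions \ref{as:bal}--\ref{as:rank} and \eqref{eq:budget} hold, and fix $\nu>0$. With probability at least $1-(L+n)^{-\nu}-m(s+n)^{-\nu}$,
\begin{equation}
\label{eq:general}
\dist(\tilde V,V)\lesssim\frac{\delta_s^2+\mathcal H^2}{n^2\rho^4}+\frac{\delta_L}{n\rho^2}.
\end{equation}
In particular, if $n\rho^2/\sigma^2\lesssim\log(s+n)$, then on the same event
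\begin{equation}
\label{eq:main}
\dist(\tilde V,V)\lesssim\mathcal E_1+\mathcal E_2+\mathcal E_3,
\end{equation}
where
\begin{gather*}
\mathcal E_1=\max\Big\{\frac{\sigma^4\log^2(s+n)}{n^2s\rho^4},\frac{(1+\beta/\rho)^4}{n^2}\Big\},\qquad
\mathcal E_2=\frac{\mathcal H^2}{n^2\rho^4},\\
\mathcal E_3=\max\Big\{\frac{\sigma^2\log(L+n)}{n\sqrt L\rho^2},\frac{(1+\beta/\rho)^2}{n}\Big\}.
\end{gather*}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Inequality \eqref{eq:main} is the conclusion of Theorem 4 of \citet{guo2023}. That theorem also assumes $\rho=o(1)$, $n\sqrt s\rho^2/\sigma^2\gtrsim\ell_s$ and $\beta/\rho\lesssim\sqrt n$, and it asserts the probability bound for some $\nu>0$. The last two conditions amount to $\mathcal E_1\lesssim1$. They can be omitted because $\dist\le1$.
\end{remark}

\begin{remark}[Role of the privacy noise]
Condition \eqref{eq:budget} makes the expected degrees of $\tA_l$ at least of order $\log(L+n)$, however sparse $A_l$ is. This is why an ordinary covariance bound is enough. For much sparser observed graphs such a bound is lossy \citep[Proposition 2]{ndaoud2022}, and we do not recover the results of \citet{lei2023} in that regime. The hypotheses of the main theorem exclude it.
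\end{remark}

Corollary 1 and Theorem 5 of \citet{guo2023} also follow.

\begin{corollary}[Centralized rate]
\label{cor:central}
Under the hypotheses of \eqref{eq:main}, suppose also that
\[
m\lesssim\frac{n\rho^2\sqrt L}{\sigma^2\ell_s},\qquad
\mathcal H\lesssim\sqrt n\,\rho\,\max\big\{\sigma\ell_L^{1/2}L^{-1/4},\ \rho+\beta\big\}.
\]
Then $\dist(\tilde V,V)\lesssim\mathcal E_3$ on the event of Theorem \ref{thm:main}.
\end{corollary}

\begin{theorem}[Misclassification]
\label{thm:mis}
Let $\mathcal M$ be the set of misclassified nodes under the best matching of labels. Under Assumptions \ref{as:bal}--\ref{as:rank}, $|\mathcal M|/n\lesssim\dist^2(\tilde V,V)$. In the setting of Corollary \ref{cor:central}, therefore, $|\mathcal M|/n\lesssim\mathcal E_3^2$ on the same event.
\end{theorem}

\section{Conclusion}
\label{sec:concl}

The error bound for \texttt{ppDSC} follows from one matrix Bernstein bound and three identities: the average over cuts \eqref{eq:cut}, the alignment identity \eqref{eq:align}, and the projector expansion \eqref{eq:expand}. The concentration argument uses only independence and bounds on the individual entries, so it is not tied to block models or to RR. The aggregation argument applies to any positive semidefinite target of rank $K$, with no dependence on its condition number.

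\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Appendix \ref{app:bias} records two calculations about the debiased matrices. Appendix \ref{app:proofs} proves the results of Section \ref{sec:theory}. Appendix \ref{app:aux} states the standard facts that we quote.

\section{Details of the bias-adjustment}
\label{app:bias}

Let Assumption \ref{as:sparse} hold. For $i\ne j$, the entry $\tA_{l,ij}$ is Bernoulli with mean $\pi=dP_{l,ij}+1-q'$. Since $0<d\le q$, we have $0\le dP_{l,ij}\le\pi\le d^2\sigma^2$. The entry $\bA_{l,ij}$ equals $q'/d$ if $\tA_{l,ij}=1$ and $-\beta$ otherwise. Hence
\begin{equation}
\label{eq:moments}
|\bA_{l,ij}|\le\frac1d,\qquad
\ME\bA_{l,ij}=P_{l,ij}\in[0,\rho],\qquad
\ME\bA_{l,ij}^2=\frac{\pi(1-\pi)+(dP_{l,ij})^2}{d^2}\le\frac{\pi}{d^2}\le\sigma^2.
\end{equation}

Next we compare $\bM_l$ with $Q_l$. On the diagonal, the correction by $G_l$ cancels the contribution of the observed edges exactly, leaving
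\[
\bM_{l,ii}=\frac{\beta^2}{n}\sum_{j\ne i}(1-\tA_{l,ij})\in[0,\beta^2],
\qquad\text{while}\quad Q_{l,ii}\in[0,\rho^2].
\]
Off the diagonal, $\ME(\bA_l^2)_{ij}=\sum_{k\notin\{i,j\}}P_{l,ik}P_{l,kj}$ differs from $(P_l^2)_{ij}$ by at most $2\rho^2$. Bounding the spectral norm of a symmetric matrix by its largest absolute row sum, we obtain, for every realization,
\begin{equation}
\label{eq:bias}
\Big\|\bM_l-Q_l-\frac1n\off\big(\bA_l^2-\ME\bA_l^2\big)\Big\|\le2\rho^2+\max\{\rho^2,\beta^2\}\le3(\rho+\beta)^2.
\end{equation}

\section{Main proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:decomp}}

Put $E_i=\bM_{S_i}-Q$ and $\eta=\max_i\|E_i\|/\lambda$. The average of the $E_i$ is $\bM-Q$. Since $Q_l=\Theta B_l\Delta^2B_l\Theta^\T/n$ and $\|\Theta\|^2\le n$, we have $\|Q_{S_i}-Q\|\le\mathcal H$. It is therefore enough to show that
\begin{equation}
\label{eq:det}
\dist(\tilde V,V)\le64\eta^2+2\|\bM-Q\|/\lambda.
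\end{equation}
This is trivial if $\eta>1/8$, so assume $\eta\le1/8$.

Let $\Pi=VV^\T$, $\Pi_\perp=I-\Pi$ and $\Pi_i=\hat V_i\hat V_i^\T$. Note that $\Pi_\perp Q=0$. By Weyl's inequality, $K$ eigenvalues of $\bM_{S_i}$ are at least $7\lambda/8$ and the others lie in $[-\lambda/8,\lambda/8]$. Let $\Lambda_i$ be the diagonal matrix of the former. Then $(Q+E_i)\hat V_i=\hat V_i\Lambda_i$ gives $\Pi_\perp\hat V_i=\Pi_\perp E_i\hat V_i\Lambda_i^{-1}$. By Lemma \ref{lem:la}(b),
\begin{equation}
\label{eq:dk}
\|\Pi_i-\Pi\|=\|\Pi_\perp\Pi_i\|\le2\eta,\qquad\text{and so}\quad\|\Pi_i-\Pi_o\|\le4\eta<1.
\end{equation}

\paragraph{Step 1: alignment is nearly projection.}
By Lemma \ref{lem:la}(c), the matrix $T_i=\tilde V_i^\T\hat V_o$ is symmetric with $0\preceq T_i\preceq I$. Since $\Pi_i=\tilde V_i\tilde V_i^\T$,
\begin{equation}
\label{eq:align}
\tilde V_i-\Pi_i\hat V_o=\tilde V_i(I-T_i).
\end{equation}
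By \eqref{eq:dk} and Lemma \ref{lem:la}(b),
\[
0\preceq I-T_i\preceq I-T_i^2=\hat V_o^\T(I-\Pi_i)\hat V_o\preceq16\eta^2I.
\]
Thus $\|\tilde V_i-\Pi_i\hat V_o\|\le16\eta^2$. Also $\hat V_o^\T\bar V=m^{-1}\sum_iT_i\succeq\frac34I$, so all singular values of $\bar V$ are at least $3/4$. Hence $\|\tilde R^{-1}\|\le4/3$.

\paragraph{Step 2: projection is nearly linear.}
The projector $\Pi_i$ commutes with $Q+E_i$, which means that $\Pi_iQ=Q\Pi_i+E_i\Pi_i-\Pi_iE_i$. Multiply on the left by $\Pi_\perp$ and on the right by the pseudoinverse $Q^+$. Using $QQ^+=\Pi$ and $\Pi Q^+=Q^+$, we obtain
\begin{equation}
\label{eq:expand}
\Pi_\perp\Pi_i-\Pi_\perp E_iQ^+
=\Pi_\perp\Pi_i\Pi_\perp+\Pi_\perp E_i(\Pi_i-\Pi)Q^+-\Pi_\perp\Pi_iE_iQ^+.
\end{equation}
By \eqref{eq:dk} and $\|Q^+\|=1/\lambda$, the three terms on the right have norms at most $4\eta^2$, $2\eta^2$ and $2\eta^2$.

The two steps give $\|\Pi_\perp\tilde V_i-\Pi_\perp E_iQ^+\hat V_o\|\le24\eta^2$. Averaging over $i$ yields
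\[
\dist(\tilde V,V)=\|\Pi_\perp\bar V\tilde R^{-1}\|\le\frac43\Big(24\eta^2+\frac{\|\bM-Q\|}{\lambda}\Big),
\]
which proves \eqref{eq:det}. \QEDA

\subsection{Proof of Theorem \ref{thm:matrix}}

Put $b=1/d$. By \eqref{eq:dp} and \eqref{eq:budget},
\begin{equation}
\label{eq:dense}
n\sigma^2/b^2\ge n(1-q')\ge nqe^{-\epsilon}\ge n^{1-\alpha_1}/2\ge\ell_t/2.
\end{equation}
We use the parameters
\[
u=(\nu+5)\ell_t,\qquad R=2n\sigma^2+b^2u,\qquad v=Rtn(n\rho^2+\sigma^2),\qquad \tau=\sqrt{2vu}+2Ru.
\]
Let $F=\sum_{l\in S}\off(\bA_l^2-\ME\bA_l^2)$. We will show that
\begin{equation}
\label{eq:goal}
\MP(\|F\|>32\tau)\le(t+n)^{-\nu}.
\end{equation}
This suffices. Indeed, \eqref{eq:dense} gives $R\lesssim n\sigma^2$ and hence $\tau/(nt)\lesssim\delta_t$, while averaging \eqref{eq:bias} over $S$ gives $\|\bM_S-Q_S\|\le\|F\|/(nt)+3(\rho+\beta)^2$.

\paragraph{Step 1: averaging over cuts.}
For $J\subseteq[n]$, let $y^J_{l,k}$ be the $k$th column of $\bA_l$ with the coordinates outside $J$ set to zero. Define
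\[
\Gamma_J=\sum_{l\in S}\sum_{k\notin J}y^J_{l,k}(y^J_{l,k})^\T,\qquad W_J=\|\Gamma_J-\ME\Gamma_J\|.
\]
Since $\bA_l$ has zero diagonal, $(\bA_l^2)_{ij}=\sum_{k\notin\{i,j\}}\bA_{l,ik}\bA_{l,jk}$. For $i\ne j$, each term of this sum appears in $(\Gamma_J)_{ij}$ exactly when $i,j\in J$ and $k\notin J$, that is, for one eighth of all $J$. Therefore
\begin{equation}
\label{eq:cut}
\off\Big(\sum_{l\in S}\bA_l^2\Big)=\frac8{2^n}\sum_J\off(\Gamma_J),
\qquad\text{and so}\quad \|F\|\le\frac{16}{2^n}\sum_JW_J.
\end{equation}

\paragraph{Step 2: one cut.}
Fix $J$. The sum $\Gamma_J$ involves at most $tn$ vectors. They are independent, and each has independent coordinates, because an edge across the cut has exactly one endpoint outside $J$.

Let $y$ be one of these vectors. By \eqref{eq:moments},
\[
\|y\|^2\le nb^2,\qquad
\ME yy^\T=(\ME y)(\ME y)^\T+\operatorname{Cov}(y)\preceq(n\rho^2+\sigma^2)I.
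\]
Since $e^w\le1+2w$ on $[0,1]$, we also have $\ME\exp(\|y\|^2/b^2)\le\exp(2n\sigma^2/b^2)$. Markov's inequality gives $\MP(\|y\|^2>R)\le e^{-u}$.

Truncate each summand to $Y=yy^\T\mathbf 1\{\|y\|^2\le R\}$. Then $0\preceq Y\preceq RI$, so
\[
\|Y-\ME Y\|\le R,\qquad \ME(Y-\ME Y)^2\preceq\ME Y^2\preceq R\,\ME yy^\T.
\]
By Lemma \ref{lem:bern}, $\|\sum(Y-\ME Y)\|\le\sqrt{2vu}+Ru$ except with probability $2ne^{-u}$. The truncation changes $\Gamma_J$ with probability at most $tne^{-u}$, and it changes the mean of $\Gamma_J$ by at most $tn\cdot nb^2e^{-u}\le b^2\le Ru$ in norm. Consequently,
\begin{equation}
\label{eq:onecut}
\MP(W_J>\tau)\le(2n+tn)e^{-u}\le(t+n)^{-\nu-3}.
\end{equation}

\paragraph{Step 3: from one cut to the average.}
Both $\Gamma_J$ and its mean are positive semidefinite with norm at most $tn^2b^2$. Hence $W_J\le tn^2b^2\le(t+n)^3\tau$ always, and \eqref{eq:onecut} gives $\ME(W_J-\tau)_+\le\tau(t+n)^{-\nu}$. By \eqref{eq:cut} and Markov's inequality,
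\[
\MP(\|F\|>32\tau)\le\MP\Big(2^{-n}\sum_J(W_J-\tau)_+>\tau\Big)\le(t+n)^{-\nu}.
\]
This is \eqref{eq:goal}. \QEDA

\subsection{Proof of Theorem \ref{thm:main}}

Let $n_{\min}=\min_kn_k$. By Assumptions \ref{as:sparse} and \ref{as:rank},
\[
Q=\frac{\rho^2}{nL}\Theta\Big(\sum_{l=1}^LB_{l,0}\Delta^2B_{l,0}\Big)\Theta^\T\succeq\frac{c\rho^2n_{\min}}{n}\Theta\Theta^\T.
\]
So $Q$ has rank $K$ and the same range as $\Theta$. Moreover, $\lambda\ge c\rho^2n_{\min}^2/n\gtrsim n\rho^2$ by Assumption \ref{as:bal}. Apply Theorem \ref{thm:matrix} to $S_1,\dots,S_m$ and $[L]$, take a union bound, and substitute into Theorem \ref{thm:decomp}. This gives \eqref{eq:general}.

If $n\rho^2\lesssim\sigma^2\ell_s$, then $n\rho^2+\sigma^2\lesssim\sigma^2\ell_t$ for $t\in\{s,L\}$, and therefore
\[
\frac{\delta_t}{n\rho^2}\lesssim\max\Big\{\frac{\sigma^2\ell_t}{n\sqrt t\rho^2},\frac{(1+\beta/\rho)^2}{n}\Big\}.
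\]
The right side equals $\mathcal E_1^{1/2}$ for $t=s$ and $\mathcal E_3$ for $t=L$. This proves \eqref{eq:main}. \QEDA

\subsection{Proof of Corollary \ref{cor:central}}

We may assume $\mathcal E_3\le1$. The second term of $\mathcal E_1$ is then at most $\mathcal E_3^2\le\mathcal E_3$. Since $s=L/m$, the condition on $m$ bounds the first term by a constant times $\sigma^2\ell_s/(n\sqrt L\rho^2)\le\mathcal E_3$. The square of the condition on $\mathcal H$ is exactly $\mathcal E_2\lesssim\mathcal E_3$. Now apply \eqref{eq:main}. \QEDA

\subsection{Proof of Theorem \ref{thm:mis}}

Let $D=\dist(\tilde V,V)$. If $16KnD^2\ge n_{\min}$, then $D^2\gtrsim1$ and there is nothing to prove. Assume the opposite, so that $D<1/4$.

Since $Q$ and $\Theta$ have the same range, we may take $V=\Theta\Delta^{-1}$. The matrix $U=VV^\T\tilde V$ has rows that are constant on communities, and $\|\tilde V-U\|_F^2\le KD^2$. The singular values of $V^\T\tilde V$ are at least $\sqrt{1-D^2}$. Rows of $U$ from different communities are therefore at distance at least $\sqrt{2(1-D^2)/n}>n^{-1/2}$.

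Let $\tilde U$ be obtained from $\tilde V$ by replacing each row with its $k$-means center. As $U$ is feasible for the $k$-means problem, $\|\tilde U-U\|_F^2\le4\|\tilde V-U\|_F^2\le4KD^2$. Call a node bad if its rows in $\tilde U$ and $U$ are at distance at least $n^{-1/2}/2$. There are at most $16KnD^2<n_{\min}$ bad nodes, so every community has a node that is not bad.

The open balls of radius $n^{-1/2}/2$ around the $K$ distinct rows of $U$ are disjoint, and we have just shown that each contains a center. There are only $K$ centers, so each ball contains exactly one. Under this matching only bad nodes are misclassified, and $|\mathcal M|/n\le16KD^2$. \QEDA

\section{Auxiliary lemmas}
\label{app:aux}

\begin{lemma}[Matrix Bernstein inequality; {\citealp[Theorem 1.4]{tropp2012}}]
\label{lem:bern}
Let $X_j$ be finitely many independent, centered, symmetric $n\times n$ random matrices with $\|X_j\|\le R$ and $\|\sum_j\ME X_j^2\|\le v$. For $x>0$,
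\[
\MP\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\]
\end{lemma}
For $x=\sqrt{2vu}+Ru$ we have $x^2\ge2vu+Rux$, so the right side is at most $2ne^{-u}$.

\begin{lemma}[Linear algebra; see \citealp{golub2013}]
\label{lem:la}
Let $U$ and $U'$ be $n\times K$ matrices with orthonormal columns.
\begin{enumerate}
\item[(a)] (Weyl) Adding a symmetric matrix $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|$.
\item[(b)] $\dist(U,U')=\|(I-UU^\T)U'\|$.
\item[(c)] If $\dist(U,U')<1$ and $U^\T U'=O_1\Sigma O_2^\T$ is a singular value decomposition, then $Z=O_1O_2^\T$ is the unique orthogonal minimizer of $\|UZ-U'\|_F$. In particular, $(UZ)^\T U'=O_2\Sigma O_2^\T$ is symmetric with eigenvalues in $[0,1]$.
\end{enumerate}
\end{lemma}

\end{document}
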